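# The price of decentralization in convex optimization via optimal control

Claude

*Autonomous unpublished manuscript*

Let $n$ agents on a connected network cooperate to solve

$$\min_{y\in\mathbb R^p}\ \sum\nolimits_{i=1}^n f_i(y),\tag{1}$$

where the convex function $f_i$ is known to agent $i$ alone and messages pass only between neighbors. The optimal control principle (OCP) [1] treats the iterate as the state of an integrator and selects the updates that minimize the accumulated objective plus the control energy. The resulting law is implicit and centralized. Xu et al. [2] derived from it two neighbor-only recursions for a penalty form of (1), DOAOC and DOAOC-K, and studied their convergence rates. This leaves open the question behind their construction: how close to the optimal control cost can agents come with $K$ exchanges per step?

Casgrain and Kratsios [3] characterized the optimal trajectories for this cost, but approximated them numerically and without communication constraints. Shin et al. [4] proved that localized linear-quadratic regulators approach the centralized optimum exponentially fast in the communication radius. Their rate depends on stabilizability and detectability constants, and the graph must grow subexponentially. Lin et al. [5] obtained related competitive ratios for strongly convex costs. These guarantees degenerate when the curvature tends to zero, as it does in the slow modes of a large consensus network. Further related work is discussed in Appendix A.

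This study answers the question uniformly in the network and the conditioning. Let $r$ be the control weight, let $a$ be the smoothness constant of the part of the objective that couples the agents, and assume $\theta=a/r\geqslant1$. The contributions are as follows.

(i) For every convex objective and every network, $K$ vector exchanges per step achieve at most $1+C\sqrt\theta/K$ times the centralized optimal cost, where $C$ is an absolute constant. Nonsmooth local costs and local constraints are allowed if each agent can solve its own convex subproblems.

(ii) On long paths with ill-conditioned quadratic costs, no protocol guarantees a ratio below $\pi/(2\arctan(2K/\sqrt\theta))$, even with unlimited messages and computation. Hence $\Theta(\sqrt\theta/\varepsilon)$ exchanges per step are necessary and sufficient to guarantee the ratio $1+\varepsilon$, for $0<\varepsilon\leqslant1$.

(iii) For quadratic objectives with Hessian at most $aI$, an explicit variant attains this arctangent bound. It does so exactly when $\theta\geqslant650K^2$, and otherwise up to ten times the initial objective gap.

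**Problem reformulation.** Let $W$ be the symmetric, doubly stochastic weight matrix of the network, let $Z=W\otimes I_p$, and let $x=(x^1,\ldots,x^n)$ collect the local states. As in [2], the agents work with

$$F(x)=\sum\nolimits_{i=1}^n f_i(x^i)+\frac1{2\lambda}x^\top(I-Z)x.\tag{2}$$

Only the following structure is used.

**Assumption 1.** $F(x)=G(x)+\sum_i\psi_i(x^i)$, where $G$ is convex and $\nabla G$ is $a$-Lipschitz. Agent $i$ can compute block $i$ of $\nabla G$ from its own and its neighbors' states. Each $\psi_i$ is closed, proper, convex and known to agent $i$. The minimum $F_*$ of $F$ is attained, and $\Delta_0=F(x_0)-F_*<\infty$.

**Assumption 2.** $\theta=a/r\geqslant1$.

For (2), one may take $G$ to be the penalty term, $\psi_i=f_i$ and $a=2/\lambda$. Assumption 2 then reads $\lambda r\leqslant2$. If the $f_i$ have $M$-Lipschitz gradients, one may instead take $G=F$, $\psi_i=0$ and $a=M+2/\lambda$.

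The infinite-horizon OCP cost of a trajectory from $x_0$ is

$$J=\sum_{k=0}^\infty\Big[F(x_k)-F_*+\frac r2\|x_{k+1}-x_k\|^2\Big],\tag{3}$$

and $J_*$ denotes its minimum over all trajectories from $x_0$. A *$K$-protocol* performs $K$ rounds of neighbor communication before each move. Thus $x_k^i$ depends only on the costs and initial states of agents within distance $Kk$ of agent $i$. The *price of decentralization* is the infimum, over $K$-protocols, of the supremum of $J/J_*$ over all networks and instances with the given $a$ and $r$ and with $J_*>0$.

**Remark 1.** DOAOC-K with a fixed step size $\eta$ is a $K$-protocol, but its ratio is unbounded. On a quadratic mode of curvature $h$, it multiplies the error by $(1-\eta h)^K$ per step. For a unit initial error, its cost is therefore at least $1/(4\eta K)-o(1)$ as $h\to0$, whereas $J_*\to0$.

**Distributed optimization via cascaded planning.** The optimal move depends on the whole future trajectory. We plan the distant future coarsely and use the result as the terminal condition of a shorter, finer plan.

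For powers of two $T,N\geqslant4$, put $S=\lfloor T/N^2\rfloor$. The mesh $\mathcal M(T,N)$ consists of $S$ and, in each interval $[2^\nu,2^{\nu+1}]\subset[S,T]$ with integer $\nu\geqslant0$, the multiples of $\max\{1,2^\nu/N\}$. It has at most $2N\log_2N$ cells. Write $s^-$ and $s^+$ for the neighbors of a node $s$, and put $\mu_s=(s^+-s^-)/2$. With all sums taken over nodes, the planning problem with terminal point $z$ is

$$\min_{w_S=x_0,\ w_T=z}\ E(w)=\sum_{S<s<T}\mu_sF(w_s)+\frac r2\sum_{s<T}\frac{\|w_{s^+}-w_s\|^2}{s^+-s}.\tag{4}$$

A *sweep* is a fresh run of $\lceil2T\sqrt\theta\rceil$ iterations of FISTA [6] on (4). It uses the norm $\|w\|_\mu^2=\sum_{S<s<T}\mu_s\|w_s\|^2$, the smooth part $\sum_s\mu_sG(w_s)$ and the step size $1/a$. Each iteration needs one vector exchange per interior node. The proximal step separates over the agents, and it is a tridiagonal linear system when $\psi_i=0$.

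Set

$$N_j=2^{2+\lceil2j/3\rceil},\qquad K_0=\Big\lceil96\sum_{j\geqslant0}(j+1)2^{-j}N_j\log_2N_j\Big\rceil.$$

For $K\geqslant K_0\sqrt\theta$, let $q=\lfloor\log_2(K/(K_0\sqrt\theta))\rfloor$. The distributed cascaded planning algorithm (DCP-K) computes plans $w^0,w^1,\ldots$ in order while the state moves.

1. To compute $w^\ell$, set $z=x_0$ and do the following for $j=0,\ldots,q$. Take $T=2^{\ell+q+2-j}$ and $N=N_j$. Starting from $x_0$ at every interior node, apply $j+1$ consecutive sweeps to (4). Then set $z=w_{T/2}$.
2. Let $w^\ell$ be the linear interpolant of the last $w$.
3. Apply $x_1=w^0_1$ and, for $2^\ell\leqslant k\leqslant2^{\ell+1}$,
$$x_k=(1-\beta_k)w_k^\ell+\beta_kw_k^{\ell+1},\qquad\beta_k=2^{-\ell}k-1.\tag{5}$$

For $K<K_0\sqrt\theta$, the algorithm is run with a larger control weight and slowed down, as specified in Appendix D.

**Theorem 1.** There is an absolute constant $C$ such that, under Assumptions 1 and 2 and for every $K\geqslant1$, DCP-K is a $K$-protocol and

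$$J\leqslant\Big(1+C\frac{\sqrt\theta}K\Big)J_*.\tag{6}$$

In each round, every agent sends one vector in $\mathbb R^p$ to its neighbors. The only global parameters used are $a$, $r$ and $K$.

No curvature or graph-growth condition is needed. In the smooth case, the implicit OCP law is thus realized to within a factor $1+\varepsilon$ in cost by gradient evaluations alone. The proof is given in Appendices B–D.

**The limit of neighbor communication.** Define

$$c=\frac{\sqrt\theta}2,\qquad\alpha=\arctan\frac Kc,\qquad\rho=\frac\pi{2\alpha}.\tag{7}$$

**Theorem 2.** Fix $a,r>0$, $K\geqslant1$, $\varepsilon>0$ and $C'\geqslant0$. There are a path network and two instances of (2), with $p=1$, $x_0=0$, strongly convex quadratic $f_i$ and $\nabla^2F\preceq aI$, such that every $K$-protocol satisfies

$$\mathbb E J>(\rho-\varepsilon)J_*+C'\Delta_0$$

on at least one of them. The protocol may know the network and use unlimited messages, unlimited computation and shared randomness.

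The proof is in Appendix E. With $\beta=\pi/2-\alpha$, the inequality $\tan\beta\leqslant\beta/(1-2\beta/\pi)$ gives $\rho\geqslant1+\sqrt\theta/(\pi K)$. Therefore, for all $\theta\geqslant1$ and $K\geqslant1$,

$$1+\frac{\sqrt\theta}{\pi K}\ \leqslant\ \text{price of decentralization}\ \leqslant\ 1+C\frac{\sqrt\theta}K.\tag{8}$$

**Remark 2.** The lower bound applies to controllers that read the states within $K$ hops at each step. Exponential bounds of the kind in [4, 5] therefore cannot hold uniformly in the conditioning. For (2) with $\lambda r\leqslant2$, the required number of exchanges is of order $1/(\varepsilon\sqrt{\lambda r})$. This is the communication cost of tightening the penalty.

**The variant for quadratic objectives and its analysis.** For quadratic $F$, the agents run the undamped recursion

$$X_0=x_0,\qquad X_1=x_0-\tfrac2a\nabla F(x_0),\qquad X_{j+1}=2X_j-X_{j-1}-\tfrac4a\nabla F(X_j).\tag{9}$$

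Let $X(\cdot)$ be its linear interpolant. The applied state is

$$x_k=\int_{-K}^KX(k|\omega|)\,\zeta(\omega)\,d\omega,\qquad\zeta(\omega)=\frac c{2\alpha(c^2+\omega^2)}.\tag{10}$$

This is a fixed convex combination of $X_0,\ldots,X_{Kk}$, so it defines a $K$-protocol with vector messages.

**Theorem 3.** Let $F$ be a quadratic satisfying Assumption 1 with $G=F$, and let Assumption 2 hold. Then (9) and (10) give

$$J\leqslant\rho J_*+(10-\rho/2)\Delta_0.\tag{11}$$

By Theorem 2, the coefficient $\rho$ cannot be lowered, whatever multiple of $\Delta_0$ is allowed. If $\theta\geqslant650K^2$, then $\rho\geqslant20$, and the price of decentralization on this class equals $\rho$.

The proof is in Appendix F.

**Conclusion.** For convex objectives with $a\geqslant r$, the worst-case price of decentralization in the OCP is $1+\Theta(\sqrt{a/r}/K)$. For quadratic objectives, its sharp coefficient is $\pi/(2\arctan(2K\sqrt{r/a}))$. These results concern the penalty objective (2) and do not remove its bias relative to (1). The constant in Theorem 1 is large, and the sharp constant for nonquadratic objectives is not determined here.

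## Appendix A. Related work

The dynamics in [4] are more general than ours and the costs in [5] may vary in time, so those results are not special cases of Theorem 1. Optimal controllers with a finite communication speed were synthesized for given spatially invariant linear plants in [7]. Competitive ratios for control design with limited model information were studied in [8]. Paths are the standard source of lower bounds in distributed optimization [9].

Several tools below are classical. The cascade is related to cascadic multigrid [10] and to overlapping decompositions of the control horizon [11]. The convexity of the distance between two solutions comes from the theory of second-order monotone equations [12]. The sine–cosine cutoff in Lemma 2 is the IMS localization device. Appendix E uses the duality between potentials and flows in electrical networks [13]. The averaging in (10) follows the wave-equation method of [14] and its Chebyshev analogue [15].

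## Appendix B. The optimal trajectory

In Appendices B–D, we subtract $F_*$ and divide by $r$. Thus $F_*=0$, $r=1$ and $\nabla G$ is $\theta$-Lipschitz. The letter $C$ denotes absolute constants that may change from line to line.

Jumping to a minimizer of $F$ shows that $J_*<\infty$. A minimizing sequence has bounded increments, so a diagonal argument and lower semicontinuity give an optimal trajectory $y$. Put $v_k=y_{k+1}-y_k$, $F_k=F(y_k)$ and $R(T)=\sum_{k<T}\|v_k\|$.

For $k\geqslant1$, optimality in the single variable $y_k$ gives $g_k:=v_k-v_{k-1}\in\partial F(y_k)$. Hence the functions

$$D_k(z)=F(z)-F_k-\langle g_k,z-y_k\rangle$$

are convex and nonnegative. Let $\kappa_k=k^2(F_{k+1}-2F_k+F_{k-1})$.

**Lemma 1.** (a) For any trajectory $x$ from $x_0$, with $e=x-y$,

$$J-J_*\leqslant\sum_{k\geqslant1}D_k(x_k)+\frac12\sum_{k\geqslant0}\|e_{k+1}-e_k\|^2.$$

(b) $\kappa_k\geqslant0$ and $\sum_{k\geqslant1}\kappa_k\leqslant2J_*$.

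(c) $\sum_{\nu\geqslant0}2^{-\nu}R(2^\nu)^2\leqslant32J_*$.

*Proof.* (a) We may assume that the right side is finite. By summation by parts, the difference of the costs up to time $T$ equals the corresponding partial sums on the right plus $\langle v_T,e_T\rangle$. Here $\|e_T\|=O(\sqrt T)$. Also $\liminf T\|v_T\|^2=0$, since $\sum\|v_k\|^2<\infty$. Let $T\to\infty$ along a suitable subsequence.

(b) Adding $D_k(y_{k+1})\geqslant0$ and $D_k(y_{k-1})\geqslant0$ gives $\kappa_k\geqslant k^2\|g_k\|^2$. Since $(F_k)$ is convex and summable, $F_k=\sum_{j>k}(j-k)\kappa_j/j^2$. Therefore $\sum_j\kappa_j=F_0+2\sum_{k\geqslant1}F_k\leqslant2J_*$.

(c) Hardy's inequality gives $\sum_{T\geqslant1}(R(T)/T)^2\leqslant4\sum_k\|v_k\|^2\leqslant8J_*$. The terms with $2^\nu\leqslant T<2^{\nu+1}$ sum to at least $2^{-\nu}R(2^\nu)^2/4$. ∎

## Appendix C. The planning problem

Fix $T$, $N$ and $z$, and let $u$ be the minimizer of (4). For a function $d$ on the mesh, write

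$$|d|_1^2=\sum_{s<T}\frac{\|d_{s^+}-d_s\|^2}{s^+-s},\qquad(\Lambda d)_s=\frac{d_{s^+}-d_s}{s^+-s}-\frac{d_s-d_{s^-}}{s-s^-}.$$

If $d$ vanishes at both ends, the Cauchy–Schwarz inequality gives

$$\max_s\|d_s\|^2\leqslant\tfrac T4|d|_1^2,\qquad\|d\|_\mu^2\leqslant\tfrac{T^2}4|d|_1^2.\tag{12}$$

Let $w$ be feasible for (4), with finite gap $\delta=E(w)-E(u)$. Strong convexity gives $|w-u|_1^2\leqslant2\delta$. Define

$$\epsilon=\|z-y_T\|,\qquad\tau=N^{-2}\sum_{S<k<T}\kappa_k,\qquad\eta=\max_s\|w_s-y_s\|.$$

Let $I=[T/8,T/2]$ if $T\geqslant8$, and $I=[0,2]$ if $T=4$. Interpolate $w$ linearly to the integers, put $e=w-y$, and define

$$\mathcal E(w)=\sum_{k\in I,\,k\geqslant1}D_k(w_k)+\sum_{k,k+1\in I}\|e_{k+1}-e_k\|^2+\frac1T\max_{k\in I}\|e_k\|^2.$$

**Lemma 2.** At every node $s$,

$$\|u_s-y_s\|\leqslant\frac sT\epsilon+R(S)+\sqrt{T\tau},\qquad\|w_s-u_s\|\leqslant\sqrt{T\delta}.\tag{13}$$

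Moreover, $\mathcal E(w)\leqslant C(\delta+\tau+\eta^2/T)$.

*Proof.* Let $\chi_s$ be the hat function of node $s$. For interior $s$, put $B_s=\sum_k\chi_s(k)D_k\geqslant0$. We have $\sum_k\chi_s(k)=\mu_s$ and $\sum_k\chi_s(k)g_k=(\Lambda y)_s$. By summation by parts, $E(w)$ differs from

$$Q(w)=\tfrac12|w-y|_1^2+\sum_{S<s<T}B_s(w_s)$$

by a quantity that depends only on the boundary values of $w$.

*Discretization error.* Let $\bar y_k$ and $\bar F_k$ interpolate $y_s$ and $F_s$ linearly between nodes, and put $d=\bar y-y$. For $s<k<s^+$,

$$\chi_s(k)D_k(y_s)+\chi_{s^+}(k)D_k(y_{s^+})=\bar F_k-F_k-\langle g_k,d_k\rangle.$$

On this cell, $d$ vanishes at both ends and $\bar y$ has constant increments. Summation by parts thus gives

$$\sum_{s<k<s^+}\langle g_k,d_k\rangle=\sum_{s\leqslant k<s^+}\|d_{k+1}-d_k\|^2.$$

A cell with an interior integer has length at most $s/N$. Hence

$$\sum_{s<k<s^+}(\bar F_k-F_k)=\sum_{s<k<s^+}\frac{(k-s)(s^+-k)}{2k^2}\kappa_k\leqslant\frac1{N^2}\sum_{s<k<s^+}\kappa_k.$$

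Summing over the cells, we obtain

$$\sum_{S<s<T}B_s(y_s)+\sum_{S\leqslant k<T}\|d_{k+1}-d_k\|^2\leqslant\tau.\tag{14}$$

*Position error.* Let $\tilde u$ minimize $E$ with boundary values $y_S$ and $y_T$. Then $Q(\tilde u)\leqslant Q(y)\leqslant\tau$, so (12) gives $\|\tilde u_s-y_s\|\leqslant\sqrt{T\tau}$.

At interior nodes, $(\Lambda u)_s\in\mu_s\partial F(u_s)$, and the same holds for $\tilde u$. By monotonicity of $\partial F$, the difference $b=u-\tilde u$ satisfies $\langle b_s,(\Lambda b)_s\rangle\geqslant0$. The Cauchy–Schwarz inequality then gives $(\Lambda\|b\|)_s\geqslant0$. Thus $\|b_s\|$ is convex on the mesh, and

$$\|b_s\|\leqslant\|x_0-y_S\|+\frac{s-S}{T-S}\,\epsilon\leqslant R(S)+\frac sT\epsilon.$$

This proves the first bound in (13). The second follows from (12).

*Local cost.* Let $\gamma$ equal $\pi/2$ on $I$ and decrease linearly to zero at $S$ and at $T$. When $T=4$, we have $S=0$ and $e_0=0$, and only the right slope is present. In all cases $\int\dot\gamma^2\leqslant45/T$, because $S\leqslant T/16$.

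The path $\tilde w_s=y_s+e_s\cos\gamma_s$ is feasible for (4). On each cell, with $t=s^+$,

$$\begin{aligned}&\|e_t\cos\gamma_t-e_s\cos\gamma_s\|^2+\|e_t\sin\gamma_t-e_s\sin\gamma_s\|^2\\&\qquad=\|e_t-e_s\|^2+2(1-\cos(\gamma_t-\gamma_s))\langle e_t,e_s\rangle\\&\qquad\leqslant\|e_t-e_s\|^2+(\gamma_t-\gamma_s)^2\eta^2.\end{aligned}$$

Using the convexity of $B_s$ and (14), we get

$$\delta\geqslant Q(w)-Q(\tilde w)\geqslant\tfrac12|e\sin\gamma|_1^2+\sum_{S<s<T}(1-\cos\gamma_s)B_s(w_s)-\tau-\frac{23\eta^2}T.$$

The ends of $I$ are nodes, and $\sin\gamma=1$ and $\cos\gamma=0$ on $I$. By convexity, the first sum in $\mathcal E(w)$ is at most $\sum_{s\in I,\,s>S}B_s(w_s)$.

On the integers, $e$ is the interpolant of its nodal values plus $d$. By (14), the squared increments of $d$ sum to at most $\tau$, and hence $\max\|d_k\|^2\leqslant T\tau$. This bounds the other two terms of $\mathcal E(w)$. ∎

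**Lemma 3.** After $j+1$ sweeps started from $x_0$, we have $\sqrt{T\delta}\leqslant2^{-j}\max_s\|u_s-x_0\|$.

*Proof.* The smooth part of $E$ has a $\theta$-Lipschitz gradient in $\|\cdot\|_\mu$. By [6, Theorem 4.4], $t$ iterations of FISTA from $w'$ leave a gap of at most $2\theta\|w'-u\|_\mu^2/(t+1)^2$. A sweep therefore leaves $\delta\leqslant\|w'-u\|_\mu^2/(2T^2)$.

By (12), its output satisfies $\|w-u\|_\mu^2\leqslant T^2\delta/2\leqslant\|w'-u\|_\mu^2/4$. Apply this contraction to the first $j$ sweeps and the gap bound to the last one, and use $\sum_s\mu_s\leqslant T$. ∎

## Appendix D. Proof of Theorem 1

Assume first that $K\geqslant K_0\sqrt\theta$.

*Communication.* Level $j$ of a plan uses at most $(j+1)\cdot3T\sqrt\theta\cdot2N_j\log_2N_j$ exchanges. Plan $\ell$ thus uses at most $(K_0/16)2^{\ell+q+2}\sqrt\theta\leqslant K2^{\ell-2}$ exchanges. Plans $0,\ldots,\ell$ together use fewer than $K2^{\ell-1}$. Plan $\ell$ affects $x_k$ only when $k>2^{\ell-1}$, so DCP-K is a $K$-protocol.

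*One level.* Attach the indices $\ell j$ to the quantities of Appendix C at level $j$ of plan $\ell$, and put

$$\sigma_{\ell j}=R(S)+\sqrt{T\tau}+2^{-j}R(T).$$

By (13), $\max_s\|u_s-x_0\|\leqslant R(T)+\epsilon_{\ell j}+R(S)+\sqrt{T\tau}$. Lemma 3 then gives $\sqrt{T\delta}\leqslant2^{-j}\epsilon_{\ell j}+\sigma_{\ell j}$. Consequently,

$$\|w_s-y_s\|\leqslant(s/T+2^{-j})\epsilon_{\ell j}+2\sigma_{\ell j}.$$

Taking $s=T/2$, and applying Lemma 2 at the last level, we obtain

$$\epsilon_{\ell,j+1}\leqslant(\tfrac12+2^{-j})\epsilon_{\ell j}+2\sigma_{\ell j},\qquad\mathcal E(w^\ell)\leqslant C\,\frac{\epsilon_{\ell q}^2+\sigma_{\ell q}^2}{T_{\ell q}}.\tag{15}$$

*Summation over plans.* Define

$$A_j^2=\sum_\ell\frac{\epsilon_{\ell j}^2}{T_{\ell j}},\qquad\Gamma_j^2=\sum_\ell\frac{\sigma_{\ell j}^2}{T_{\ell j}}.$$

For fixed $j$, the horizons $T_{\ell j}$ are distinct powers of two. Since $\epsilon_{\ell0}\leqslant R(T_{\ell0})$, Lemma 1(c) gives $A_0^2\leqslant32J_*$.

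Either $S=0$, in which case $R(S)=0$, or $S=T/N_j^2$. Moreover, each integer $k$ lies in $(S,T)$ for at most $2\log_2N_j$ values of $\ell$. Lemma 1(b) and (c) therefore give

$$\Gamma_j^2\leqslant3\Big(\frac{32+4\log_2N_j}{N_j^2}+\frac{32}{4^j}\Big)J_*\leqslant C(j+1)2^{-4j/3}J_*.$$

Since $T_{\ell,j+1}=T_{\ell j}/2$, (15) and Minkowski's inequality yield

$$2^{(j+1)/2}A_{j+1}\leqslant(1+2^{1-j})\,2^{j/2}A_j+4\cdot2^{j/2}\Gamma_j.$$

The product of the factors $1+2^{1-j}$ converges, and $\sum_j2^{j/2}\Gamma_j\leqslant C\sqrt{J_*}$. Hence $A_q^2+\Gamma_q^2\leqslant C2^{-q}J_*$, and

$$\sum_\ell\mathcal E(w^\ell)\leqslant C2^{-q}J_*.\tag{16}$$

*The applied trajectory.* Put $e^\ell=w^\ell-y$ and $e=x-y$. The interval $[2^\ell,2^{\ell+1}]$ lies in the windows $I$ of both $w^\ell$ and $w^{\ell+1}$. On it, (5) gives $D_k(x_k)\leqslant D_k(w^\ell_k)+D_k(w^{\ell+1}_k)$ and

$$e_{k+1}-e_k=(1-\beta_{k+1})(e^\ell_{k+1}-e^\ell_k)+\beta_{k+1}(e^{\ell+1}_{k+1}-e^{\ell+1}_k)+2^{-\ell}(e^{\ell+1}_k-e^\ell_k).$$

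The first step is covered by $\mathcal E(w^0)$. Lemma 1(a) and (16) now give $J-J_*\leqslant C2^{-q}J_*$. Since $2^{-q}<2K_0\sqrt\theta/K$, this proves (6).

*The case $K<K_0\sqrt\theta$.* Put

$$K'=\max\{K,K_0\},\qquad b=\lceil K_0\sqrt\theta/K'\rceil,\qquad b'=\lceil K'/K\rceil.$$

Run the algorithm with control weight $b^2$, smoothness bound $\max\{\theta,b^2\}$ and $K'$ exchanges per step. This is allowed because $K'\geqslant K_0\max\{\sqrt\theta/b,1\}$. By the first case, the resulting trajectory $x'$ is optimal up to an absolute factor for the weight $b^2$.

The optimum for that weight is at most $bJ_*$, as one sees by dividing each step of $y$ into $b$ equal steps. Now apply $x_k=x'_{\lfloor k/b'\rfloor}$. This is a $K$-protocol, and

$$J\leqslant Cbb'J_*\leqslant4CK_0\frac{\sqrt\theta}KJ_*.\qquad∎$$

## Appendix E. Proof of Theorem 2

Let $n$ be even, and label the agents of a path by $\xi=\pm\frac12,\ldots,\pm\frac{n-1}2$. Give every edge the weight $1/4$, and put $\lambda=1/(a-m)$ for a small $m>0$. Every agent has the cost $my^2/2$. In the instance $\pm$, add $\mp(a-m)y/4$ at agent $\frac12$ and $\pm(a-m)y/4$ at agent $-\frac12$. Up to a constant,

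$$F^\pm(x)=\frac{a-m}8\sum_{|j|<n/2}\big(x^{j+1/2}-x^{j-1/2}\mp\mathbf 1_{j=0}\big)^2+\frac m2\|x\|^2.$$

Thus $\nabla^2F^\pm\preceq aI$ and $\Delta_0\leqslant a/8$. Since $F^-(x)=F^+(-x)$, the two instances have the same $J_*$.

Let $x_\pm$ be the trajectories of a protocol on the two instances. We may assume that both expected costs are finite. By convexity, their average is at least the cost of $\bar x=\mathbb E(x_+-x_-)/2$ on $F^+$. The instances differ only at the two central agents, so $\bar x_k^\xi=0$ whenever $|\xi|>Kk+\frac12$.

We first compute with $m=0$. Below, $O(1)$ depends only on $a$, $r$ and $K$. Put

$$\begin{gathered}U_k(\xi)=\tfrac12\operatorname{sign}\xi-\bar x^\xi_k,\\H_k(j)=U_k(j+\tfrac12)-U_k(j-\tfrac12),\qquad Y_k(\xi)=U_{k+1}(\xi)-U_k(\xi).\end{gathered}$$

The cost is then $\frac r2\big(c^2\sum H^2+\sum Y^2\big)$, and $H_0(j)=\mathbf 1_{j=0}$.

*Cost of a protocol.* Let $\varrho=(j^2+c^2t^2)^{1/2}$, $R=n/2-1$ and $\Psi(j,t)=\max\{0,\ln(R/\varrho)\}$. We have $Y_k(j+\frac12)-Y_k(j-\frac12)=H_{k+1}(j)-H_k(j)$. Summation by parts in both variables therefore gives, for large $n$,

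$$\begin{aligned}\ln\frac{2R}c=\Psi(0,\tfrac12)={}&\sum_{k\geqslant1,\,j}\big[\Psi(j,k-\tfrac12)-\Psi(j,k+\tfrac12)\big]H_k(j)\\&+\sum_{k\geqslant0,\,\xi}\big[\Psi(\xi+\tfrac12,k+\tfrac12)-\Psi(\xi-\tfrac12,k+\tfrac12)\big]Y_k(\xi).\end{aligned}\tag{17}$$

Only terms with $|j|,|\xi|\leqslant K(k+1)+1$ can be nonzero. In the coordinates $(j,ct)$, this region is a wedge of opening $2\alpha$ together with a strip of bounded width.

Over this region, sum the squares of the first brackets divided by $c^2$ and the squares of the second brackets. The result is at most

$$\frac1c\int_{-\alpha}^{\alpha}\!\int_1^R\frac{\varrho\,d\varrho\,d\phi}{\varrho^2}+O(1)=\frac{2\alpha}c\ln n+O(1).$$

Indeed, each squared difference is bounded by the corresponding squared derivative of $\ln\varrho$, up to a summable error $O(\varrho^{-3})$. The strip contributes $O(\sum k^{-2})$.

Applying the Cauchy–Schwarz inequality to (17), we find that the cost accumulated over the times $k\leqslant R/c+1$ is at least

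$$\frac{rc}{4\alpha}\ln n-O(1).\tag{18}$$

*Centralized cost.* Take $U_k(\xi)=\pi^{-1}\arctan(\xi/(ck))$ for $1\leqslant k\leqslant n$. The same comparison with an integral, now over a half-plane, bounds the cost of these steps by

$$\frac{rc}{2\pi}\ln n+O(1).\tag{19}$$

Then decrease $U$ linearly to zero in $n$ further steps. This costs $O(1)$, because $|U_n|\leqslant\frac12$ and $\sum_jH_n(j)^2=O(1/n)$. The trajectory ends at $x^\circ=(\frac12\operatorname{sign}\xi)_\xi$.

*Positive $m$.* Fix $n$. The gap $F^+-F_*$ is at least $1-m/a$ times the gap for $m=0$, minus $mn/8$. Since (18) involves finitely many times, it persists up to $o(1)$ as $m\to0$, uniformly over protocols.

The vector $x^\circ$ has zero mean, so the minimizer of $F^+$ tends to $x^\circ$ as $m\to0$. Appending one step to that minimizer shows that (19) also persists up to $o(1)$.

The leading coefficients in (18) and (19) have ratio $\pi/(2\alpha)=\rho$, and $\Delta_0$ is bounded. Choose $n$ large and then $m$ small. ∎

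## Appendix F. Proof of Theorem 3

Diagonalize $\nabla^2F$. Modes of zero curvature stay fixed and cost nothing. Consider an eigenvalue $h=a\sin^2(\phi/2)$ with $0<\phi\leqslant\pi$, and a unit initial error. An error sequence $p$ costs $\mathcal C(p)/2$, where

$$\mathcal C(p)=\sum_{k\geqslant0}\big[hp_k^2+r(p_{k+1}-p_k)^2\big].$$

The scalar Riccati equation $\Pi=h+r\Pi/(r+\Pi)$ gives

$$\min\mathcal C=\frac h2+\sqrt{\frac{h^2}4+rh}\geqslant\frac h2+\sqrt{rh}.\tag{20}$$

By (9), the error of $X_j$ is $\cos j\phi$. By Poisson summation, its linear interpolant at a real point $s$ equals $\sum_{l\in\mathbb Z}b_l\cos(s\phi_l)$, where

$$\phi_l=\phi+2\pi l,\qquad b_l=\frac{\sin^2(\phi/2)}{(\phi_l/2)^2},\qquad\sum_lb_l=1.$$

Extend the probability density $\zeta$ by zero outside $[-K,K]$, and put $P(u)=\int\cos(u\omega)\zeta(\omega)\,d\omega$. The error of (10) is the convex combination $p_k=\sum_lb_lP(k\phi_l)$. Hence

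$$\mathcal C(p)\leqslant\sum_lb_l\,\mathcal C\big((P(k\phi_l))_k\big).\tag{21}$$

Plancherel's theorem gives

$$\int_0^\infty\Big(\frac a4P^2+rP'^2\Big)du=\pi r\int(c^2+\omega^2)\zeta^2\,d\omega=\rho rc.\tag{22}$$

It also gives $I_0:=\int_0^\infty P^2\,du=\pi\int\zeta^2\leqslant\pi/(2\alpha c)\leqslant\pi$. The last inequality holds because $c\geqslant\frac12$ and $K\geqslant1$ imply $\alpha c\geqslant\frac12\arctan2>\frac12$.

The convolution $A=\zeta*\zeta$ is a continuous, even, unimodal density with $A(0)=I_0/\pi$. For $t>0$, Poisson summation yields

$$\sum_{k\geqslant0}P(kt)^2=\frac12+\frac\pi t\sum_{l\in\mathbb Z}A(2\pi l/t)\leqslant1+\frac{I_0}t.\tag{23}$$

For $l\neq0$, we have $|\phi_l|\geqslant\pi$. By (23), the corresponding cost in (21) is at most $2h+8r$.

For $l=0$, use (23), $h\leqslant a\phi^2/4$ and

$$\big(P((k+1)\phi)-P(k\phi)\big)^2\leqslant\phi\int_{k\phi}^{(k+1)\phi}P'^2\,du.$$

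By (22), the corresponding cost is at most $h+\rho rc\phi$.

Finally, $b_0rc\phi\leqslant\sqrt{rh}$ and $1-b_0\leqslant\sin^2(\phi/2)=h/a\leqslant h/r$. Thus (21) gives

$$\mathcal C(p)\leqslant\rho\sqrt{rh}+10h.$$

Combining this with (20) and summing over the modes proves (11). If $\theta\geqslant650K^2$, then $\alpha\leqslant2K/\sqrt\theta<\pi/40$, so $\rho>20$. ∎
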